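# 1 Upper bounds on information gain for semi-implicit model selection: extrapolation and its limits

Claude

*Autonomous unpublished manuscript*

## 1.1 Introduction

Before discarding a design as useless for telling competing models apart, one would like an upper bound on its expected information gain (EIG). When the models have nuisance parameters, their evidences are intractable and the problem is *semi-implicit*. The collection of essays on which we build (cited below as the Essays) develops lower bounds for this setting. Its Section 1.4 observes that the upper bounds of Foster et al. (2019, 2020) do not carry over. This essay asks two questions. How tight can an upper bound be? And is recognising an exactly uninformative design any easier than estimating its EIG?

We measure cost by the number $L$ of nuisance values per model at which the likelihood is used. We measure difficulty by a bound $R$ on the mean of the ratio $p(y|m,\psi)/p(y|m)$.

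We begin with the plug-in estimator, which is a stochastic upper bound with gap at most $R/L$. We show that its gaps at different sample sizes are the moments of a non-negative function. This lets us extrapolate in the sample size *without losing the upper bound property*. For a fixed number of models, the gap falls to $\mathcal O(R/(L\log L))$ while the variance still tends to zero.

Our main result is that, for two equally likely models, this cannot be improved by more than a constant factor, even at designs whose EIG is exactly zero. The lower bound covers every procedure that accesses the likelihood through a fixed finite number of simulations and evaluations, however large. For $R\ge2$ and any variance limit $V\ge L^{-3/4}$, the best worst-case gap has order

$$\min\left\{1,\ \frac{R}{L\,\min\{L,\log(2+LV)\}}\right\}. \tag{1}$$

The second question has a negative answer. For any fixed $0<\epsilon<\log 2$, distinguishing $\mathrm{EIG}=0$ from $\mathrm{EIG}\ge\epsilon$ takes order $R/\log R$ nuisance values. For noiseless experiments, the same task is closeness testing of discrete distributions, where order $R^{2/3}$ values suffice (Chan et al., 2014). The lower bound therefore cannot be inherited from that literature. It rests on a recursive moment-matching construction, which is proved in the final section.

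## 1.2 Characterising the problem

We fix the design and drop it from the notation. A *problem* consists of a prior $p(m)$ on $K$ models, nuisance priors $p(\psi|m)$, and likelihoods $p(y|m,\psi)$, which are densities with respect to a common $\sigma$-finite measure. The evidence is $p(y|m)=\mathbb E_{p(\psi|m)}[p(y|m,\psi)]$. We write

$$I=\mathbb E_{p(m,y)}\left[\log\frac{p(y|m)}{p(y)}\right],\qquad r=\mathbb E_{p(m,\psi,y)}\left[\frac{p(y|m,\psi)}{p(y|m)}\right]. \tag{2}$$

Here $I$ is the EIG. The quantity $r-1$ is the within-model version of the $\chi^2$-divergence that controls the bias of nested estimators in Section 4 of the Essays. Let $\mathcal M_R$ be the class of problems with two equally likely models and $r\le R$.

An *$(L,N)$-procedure* is a randomised algorithm that knows the priors and the outcome space, and makes at most $N$ adaptive queries to the likelihood. Each query names a pair $(m,\psi)$ and requests either

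- a sample from $p(y|m,\psi)$, or
- the value of $p(y|m,\psi)$ at a chosen $y$.

At most $L$ distinct values of $\psi$ may be named for each model. They need not be drawn from the prior, so importance sampling and learned proposals are allowed. An *$L$-procedure* is an $(L,N)$-procedure for some finite $N$ that does not depend on the likelihood.

Counting nuisance values is natural when each one requires an expensive forward solve, after which simulations and evaluations are cheap. The Essays count likelihood evaluations instead, and we make no optimality claim for that cost.

An output $U$ is a *stochastic upper bound* on a problem if $\mathbb E[U]\ge I$, and its *gap* is $\mathbb E[U]-I$. Logarithms are natural, $h$ is the binary entropy function, and TV denotes total variation distance.

## 1.3 The plug-in upper bound

For each model, draw independent $\psi_{m1},\psi_{m2},\ldots\sim p(\psi|m)$ and simulate $y_{mi}\sim p(y|m,\psi_{mi})$. Put

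$$\hat p_n(y|m)=\frac1n\sum_{i=1}^n p(y|m,\psi_{mi}),\qquad \hat p_n(m|y)\propto p(m)\hat p_n(y|m).$$

The plug-in estimator is

$$J_n=H[p(m)]-\frac1n\sum_{i=1}^n\sum_m p(m)\,H[\hat p_n(\cdot|y_{mi})]. \tag{3}$$

Given the nuisance draws, its mean is the EIG of the problem with evidences $\hat p_n(y|m)$. Convexity of mutual information in the likelihood already gives $\mathbb E[J_n]\ge I$. We need a more precise statement.

**Theorem 1** (Expectation of $J_n$)**.** *Suppose $r<\infty$. There is a function $\rho:(0,1)\to[0,r]$ such that, for every $n\ge1$,*

$$\mathbb E[J_n]=I+\int_0^1u^{n-1}\rho(u)\,du. \tag{4}$$

*In particular, the gap of $J_n$ lies between $0$ and $r/n$.*

*Proof.* We first study one non-negative random variable $w$ with mean $z>0$ and finite second moment. For $0<u<1$, define

$$\tau_u(w)=\sup\{t>0:\mathbb E[e^{-w/t}]\le u\}, \tag{5}$$

with $\sup\emptyset=0$. The function $t\mapsto\mathbb E[e^{-w/t}]$ is continuous and non-decreasing. For the constant $z$ we have $\tau_u(z)=z/\log(1/u)$, and Jensen's Inequality gives $\tau_u(w)\le\tau_u(z)$.

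For $S\ge0$ and $a>0$, we have the standard identity

$$S\log\frac Sa-S+a=\int_0^\infty\left(e^{-S/t}-e^{-a/t}+\frac{S-a}{t}e^{-a/t}\right)dt. \tag{6}$$

Indeed, both sides vanish at $S=a$, and their derivatives in $S$ agree by Frullani's integral. The integrand is non-negative by convexity. Let $\bar w_n$ be the average of $n$ independent copies of $w$, and take $S=n\bar w_n$ and $a=nz$. Two applications of Tonelli's Theorem give

$$\begin{aligned}
\mathbb E[\bar w_n\log\bar w_n]-z\log z
&=\frac1n\int_0^\infty\left(\mathbb E[e^{-w/t}]^n-e^{-nz/t}\right)dt\\
&=\int_0^\infty\int_{e^{-z/t}}^{\mathbb E[e^{-w/t}]}u^{n-1}\,du\,dt\\
&=\int_0^1u^{n-1}\big(\tau_u(z)-\tau_u(w)\big)\,du.
\end{aligned} \tag{7}$$

We need two properties of $\tau_u$. The first is

$$\tau_u(z)-\tau_u(w)\le\mathbb E[w^2]/z. \tag{8}$$

To see this, put $t=\tau_u(z)-\mathbb E[w^2]/z$. There is nothing to prove unless $t>0$. In that case, the inequality $1-e^{-x}\ge x/(1+x)$ and Cauchy–Schwarz give

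$$1-\mathbb E[e^{-w/t}]\ge\mathbb E\left[\frac{w}{w+t}\right]\ge\frac{z^2}{\mathbb E[w^2]+tz}=\log\frac1u\ge1-u,$$

so $\tau_u(w)\ge t$.

The second property is superadditivity. For non-negative random variables $w_1,\dots,w_K$,

$$\tau_u\Big(\sum_m w_m\Big)\ge\sum_m\tau_u(w_m). \tag{9}$$

Let $t_m=\tau_u(w_m)$, and suppose $t=\sum_mt_m>0$. Convexity gives

$$e^{-\sum_mw_m/t}\le\sum_{m:\,t_m>0}\frac{t_m}{t}\,e^{-w_m/t_m},$$

and the right side has expectation at most $u$. This proves (9).

Now define

$$\Phi(\mathbf v)=\sum_mv_m\log v_m-\Big(\sum_mv_m\Big)\log\Big(\sum_mv_m\Big),$$

which satisfies $|\Phi(\mathbf v)|\le(\log K)\sum_mv_m$. Let $\mathbf w$ be a non-negative random vector with mean $\mathbf z$ and finite second moments. Apply (7) to each coordinate and to their sum, noting that coordinates with mean zero contribute nothing. Since $\tau_u$ is additive on constants,

$$\mathbb E[\Phi(\bar{\mathbf w}_n)]-\Phi(\mathbf z)=\int_0^1u^{n-1}\left[\tau_u\Big(\sum_mw_m\Big)-\sum_m\tau_u(w_m)\right]du. \tag{10}$$

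The bracket is non-negative by (9). By (8), it is at most

$$\sum_m\big(\tau_u(z_m)-\tau_u(w_m)\big)\le\sum_m\mathbb E[w_m^2]/z_m.$$

Finally, for each $y$ take $w_m=p(m)p(y|m,\psi_{m1})$. Then $\int\sum_m\mathbb E[w_m^2]/z_m\,dy=r$, so the second moments are finite for almost every $y$. The left side of (10) integrates over $y$ to $\mathbb E[J_n]-I$. We take $\rho(u)$ to be the integral of the bracket over $y$. □

**Theorem 2** (Variance of $J_n$)**.** *For every problem, $\mathrm{Var}[J_n]\le\log^2(eKn)/(2n)$.*

*Proof.* Given the nuisance draws, (3) involves an average of $n$ independent terms in $[0,\log K]$. Its conditional variance is therefore at most $(\log K)^2/(4n)$.

Its conditional mean is $H[p(m)]-H(m|y)$, where $(m,y)$ is generated by choosing a uniform index $j\le n$ and sampling from $p(m)p(y|m,\psi_{mj})$. Fix $i$, and let $E$ indicate whether $j=i$. Then

$$H(m|y,E)\le H(m|y)\le H(m|y,E)+h(1/n).$$

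Changing $(\psi_{1i},\dots,\psi_{Ki})$ changes $H(m|y,E)$ by at most $(\log K)/n$. Since $h(1/n)\le\log(en)/n$, it changes the conditional mean by at most $\log(eKn)/n$.

By the Efron–Stein Inequality, a function of independent variables with bounded differences $b_i$ has variance at most $\frac14\sum_ib_i^2$. So the conditional mean has variance at most $\log^2(eKn)/(4n)$. Adding the two contributions gives the result. □

## 1.4 An extrapolated upper bound

Extrapolation combines estimators using coefficients of both signs, which usually destroys a one-sided guarantee. By Theorem 1, the guarantee survives whenever the corresponding combination of powers $u^{n-1}$ is non-negative. We therefore take the coefficients from the square of a polynomial.

Fix an integer $D\ge1$ with $2D-1\le L$, and let $n=\lfloor L/(2D-1)\rfloor$. With $P_k$ the Legendre polynomials, define

$$q(v)=\frac1{D^2}\sum_{k=0}^{D-1}(2k+1)P_k(2v-1),\qquad q(v)^2=\sum_{j=1}^{2D-1}c_jv^{j-1},\qquad U_{L,D}=\sum_{j=1}^{2D-1}c_jJ_{jn}. \tag{11}$$

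All the $J_{jn}$ share the same draws. Computing $U_{L,D}$ needs at most $L$ nuisance values per model, $KL$ simulations and $K^2L^2$ likelihood evaluations. For example, $D=2$ gives $\frac14J_n-\frac32J_{2n}+\frac94J_{3n}$.

**Theorem 3** (Expectation and variance of $U_{L,D}$)**.** *For every problem, including those with $r=\infty$,*

$$0\le\mathbb E[U_{L,D}]-I\le\frac{4r}{LD},\qquad \mathrm{Var}[U_{L,D}]\le\frac{e^{8D}\log^2(eKL)}{L}. \tag{12}$$

*Proof.* The polynomials $P_k(2v-1)$ equal $1$ at $v=1$. They are orthogonal on $[0,1]$, with squared norms $1/(2k+1)$. Hence $\sum_jc_j=q(1)^2=1$ and $\int_0^1q^2=D^{-2}$. When $r<\infty$, Theorem 1 gives

$$\mathbb E[U_{L,D}]-I=\int_0^1u^{n-1}q(u^n)^2\rho(u)\,du\in\left[0,\frac{r}{nD^2}\right].$$

Since $n\ge L/(4D)$, the first claim follows in this case.

When $r=\infty$, we only need non-negativity. For each $y$, apply (10) to the bounded variables $\min(w_m,b)$. This gives $\sum_jc_j\mathbb E[\Phi(\bar{\mathbf w}_{jn})]\ge\Phi(\mathbf z)$ for the truncated vector. The bound on $|\Phi|$ lets us send $b\to\infty$ by dominated convergence, and then integrate over $y$.

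For the variance, the coefficient of $v^i$ in $P_k(2v-1)$ has absolute value

$$\binom ki\binom{k+i}i\le\binom ki2^{k+i}.$$

These values sum to at most $6^k$, so $\sum_j|c_j|\le36^{D-1}$. Theorem 2 and the triangle inequality for standard deviations give

$$\mathrm{Var}[U_{L,D}]\le36^{2D-2}\,\frac{\log^2(eKL)}{2n}\le\frac{2D\,36^{2D-2}\log^2(eKL)}{L}.$$

Finally, $2D\,36^{2D-2}\le e^{8D}$. □

For fixed $K$, taking $D$ to be a small multiple of $\log L$ gives gap $\mathcal O(r/(L\log L))$ and vanishing variance. Neither the estimator nor its variance bound involves $r$. Chebyshev's Inequality therefore turns it into an upper confidence bound that is valid for every semi-implicit problem.

## 1.5 Uninformative designs that look informative

We now construct two families of problems that a procedure cannot tell apart. In the first family, the two models have exactly the same evidence. In the second, their evidences can be almost disjoint.

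**Theorem 4** (Indistinguishable problems)**.** *Fix integers $1\le D\le L$, $M\ge8$ and $N\ge1$, and reals $0<\alpha\le1$ and $\zeta>0$. There are random problems $\mathcal P_0$ and $\mathcal P_1$, each taking finitely many values, with two equally likely models, uniform nuisance priors on $[0,1)$ and outcomes in $\{0,1,2,\dots\}$, such that the following hold.*

*(i) Both always satisfy $p(y|m,\psi)\le9M^2LD\,p(y|m)$ and $r\le1+9\alpha M^2LD$.*

*(ii) We always have $I=0$ for $\mathcal P_0$, and $I\ge\alpha(\log2-h(4/M))$ for $\mathcal P_1$.*

*(iii) For every $(L,N)$-procedure, the laws of its output on $\mathcal P_0$ and on $\mathcal P_1$ are within total variation distance*

$$\delta=18Le^{-D}\,\mathbf 1\{D<L\}+\zeta. \tag{13}$$

The proof describes each outcome by the distribution of its likelihood as $\psi$ varies. A *type* is a pair $\nu=(\nu_1,\nu_2)$ of finitely supported distributions on $[0,\infty)$, with rational atoms and probabilities. We write $z_m(\nu)$ for the mean of $\nu_m$, and we require

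$$\nu_m\text{ is supported on }[0,\,M^2D^2z_m(\nu)],\qquad m=1,2. \tag{14}$$

A type is *balanced* if $z_1(\nu)=z_2(\nu)$. A *mixture* is a finite formal sum $X=\sum_\nu a_\nu\nu$ of types with positive rational coefficients. We put

$$z_m(X)=\sum_\nu a_\nu z_m(\nu),\qquad \omega(X)=\sum_\nu a_\nu\min_mz_m(\nu),\qquad [X]=\sum_\nu a_\nu\,\nu_1^{\otimes D}\otimes\nu_2^{\otimes D}. \tag{15}$$

Thus $[X]$ is a measure on $2\times D$ arrays $W$. Let $[X]_m$ be the measure with density $W_{m1}$ with respect to $[X]$. Its total mass is $z_m(X)$.

Proposition 9 in Section 1.8 supplies, for every $d\ge1$, mixtures $Y_0$ and $Y_1$ such that every type in $Y_0$ is balanced and, for $m=1,2$,

$$z_m(Y_0)=z_m(Y_1)=1,\qquad \omega(Y_1)\le8/M,\qquad \mathrm{TV}([Y_0]_m,[Y_1]_m)\le2^{-d}. \tag{16}$$

*Proof of Theorem 4.* We apply the same construction to $Y_0$ and $Y_1$. Write $Y=\sum_\nu a_\nu\nu$ for either of them.

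*Construction.* Let $B=\lceil8L/D\rceil$, so that $B\le9L/D$. Let $\ell\ge L$ be a common multiple of the denominators of all probabilities in both mixtures. For each type $\nu$, let $\Omega_\nu$ be the set of $2\times\ell$ arrays whose row $m$ has empirical distribution exactly $\nu_m$. Choose $s>0$ so that $a_\nu/(s|\Omega_\nu|)$ is an integer for every term of both mixtures. Such $s$ can be taken arbitrarily small.

For now, the nuisance parameter is a uniform pair $(b,i)\in\{1,\dots,B\}\times\{1,\dots,\ell\}$, and we call $b$ its *block*. One outcome $\perp$ always has probability $1-\alpha$. For each block $b$, type $\nu$ and array $W\in\Omega_\nu$, create $a_\nu/(s|\Omega_\nu|)$ further outcomes, each with

$$p\big(y\,|\,m,(b',i)\big)=\alpha s\,W_{mi}\,\mathbf 1\{b'=b\}. \tag{17}$$

The average of $W_{mi}$ over $\Omega_\nu$ is $z_m(\nu)$. These outcomes therefore have total probability $\alpha z_m(Y)=\alpha$, as required.

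Next we randomise the labels. For each model, cut $[0,1)$ into $B\ell$ equal cells, and assign the pairs $(b,i)$ to the cells by a uniformly random bijection. Give $\perp$ the label $0$. Label the other outcomes by a uniformly random injection into $\{1,\dots,N'\}$, where $N'$ is large and common to both constructions. All these choices are independent. The resulting random problems are $\mathcal P_0$ and $\mathcal P_1$.

*Parts (i) and (ii).* The outcome in (17) has evidence

$$p(y|m)=\alpha s\,z_m(\nu)/B. \tag{18}$$

By (14), its likelihood is at most $BM^2D^2\le9M^2LD$ times its evidence. The likelihood and evidence of $\perp$ are equal. This proves (i).

All types in $Y_0$ are balanced, so (18) gives $I=0$ for $\mathcal P_0$. For $\mathcal P_1$, the event $y\ne\perp$ has probability $\alpha$ and is independent of $m$. Given this event, the Bayes classifier has error probability $\omega(Y_1)/2\le4/M$. Fano's Inequality gives (ii).

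*Part (iii).* Each new cell named by the procedure corresponds to a uniformly random unused pair. We may therefore draw in advance, for each model, a list of $L$ pairs without replacement, and assign them to cells in order of request. We use the same lists for both problems.

Call the lists *good* if neither contains more than $D$ pairs from one block. This is automatic if $D=L$. Otherwise, a union bound shows that it fails with probability at most

$$2B\binom L{D+1}B^{-(D+1)}\le2B(e/8)^{D+1}\le18Le^{-D}. \tag{19}$$

Fix good lists. We give the procedure extra information: each simulated outcome comes with its likelihoods at all $2L$ listed pairs. Evaluations at $\perp$ or at previously simulated outcomes are then redundant.

Consider a simulation at $(m,(b,i))$ that does not return $\perp$. It selects $(\nu,W)$ with probability $a_\nu W_{mi}/|\Omega_\nu|$. The revealed likelihoods vanish outside block $b$. Inside the block, they are $\alpha s$ times at most $D$ specified entries from each row of $W$, including $W_{mi}$.

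As $\ell\to\infty$, any fixed number of distinct entries of a uniform array in $\Omega_\nu$ become independent, with laws $\nu_1$ and $\nu_2$. The law of the revealed entries therefore converges to a marginal of $[Y]_m$, with $W_{mi}$ placed first in its row. The convergence is in total variation, since the entries lie in a fixed finite set. It is uniform over good lists, since the law depends only on how many entries are revealed from each row. By (16), the revealed likelihood vectors in the two problems can be coupled to agree except with probability $2^{-d}+o_\ell(1)$.

Now run the procedure on both problems with the same internal randomness, coupling each simulation in this way. Declare a failure if

- the coupled likelihood vectors differ,
- either run simulates an outcome other than $\perp$ for a second time, or
- either run evaluates at the label of an outcome, other than $\perp$, that it has not yet simulated.

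Until a failure occurs, all non-redundant evaluations return zero. Also, the label of a newly simulated outcome is uniform on the labels in $\{1,\dots,N'\}$ not yet seen or queried. We can use the same label in both runs, so the runs agree.

Let $W_{\max}$ be the largest atom in either mixture, and let $n_Y$ bound the number of outcomes in either problem. The probability of a failure is at most

$$N\big(2^{-d}+o_\ell(1)\big)+2N^2sW_{\max}+\frac{2Nn_Y}{N'-N}. \tag{20}$$

Choose $d$, then $\ell$, then $1/s$, and then $N'$ large enough to make this at most $\zeta$. Together with (19), this proves (iii). □

## 1.6 Optimal rates

The last two sections give matching bounds.

**Theorem 5** (Optimal gap at a given variance)**.** *There are absolute constants $c,C>0$ with the following property. Let $L\ge1$, $R\ge2$ and $L^{-3/4}\le V<\infty$, and let $\gamma$ be the quantity in (1).*

*(a) Some $L$-procedure is a stochastic upper bound with variance at most $V$ on every two-model problem, and has gap at most $C\gamma$ throughout $\mathcal M_R$.*

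*(b) Suppose an $L$-procedure is a stochastic upper bound with variance at most $V$ throughout $\mathcal M_R$. Then its gap is at least $c\gamma$ on some problem in $\mathcal M_R$ with $I=0$.*

*Proof.* For (a), note that $LV\ge L^{1/4}$. Once $L$ exceeds an absolute constant, we have $\log(LV)\ge16$ and $\log^2(2eL)\le(LV)^{1/2}$. Take

$$D=\min\{\lfloor\log(LV)/16\rfloor,\ \lfloor L/2\rfloor\}.$$

Theorem 3 then gives variance at most $V$ and gap at most $4R/(LD)$. If $\gamma=1$, or if $L$ is below the absolute constant, we output the constant $\log2$ instead. In both of these cases, $\gamma$ is bounded below by an absolute constant.

For (b), let $\mu(\mathcal P)$ be the mean output on a problem $\mathcal P$. Apply Theorem 4 with the procedure's query budget $N$, and with

$$M=16,\qquad D=\min\{L,\lceil A\log(2+LV)\rceil\},\qquad \alpha=\min\left\{1,\frac{R-1}{9M^2LD}\right\},$$

where $A$ is an absolute constant chosen below. Both random problems lie in $\mathcal M_R$. Since $\log2-h(1/4)>1/8$, we always have $\mu(\mathcal P_1)\ge\alpha/8$.

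For small enough $\zeta$, we have $\delta\le19L(2+LV)^{-A}$. We also have $\alpha\ge1/(2304L^2)$, $L\le(LV)^4$ and $V\le LV$. A large enough $A$ therefore ensures

$$\delta\le1/2,\qquad 4\sqrt{V\delta}\le\alpha/16.$$

Couple the two problems and their outputs $U_0,U_1$ so that the event $E=\{U_0=U_1\}$ has probability at least $1-\delta$. For $j=0,1$, the variable $U_j-\mu(\mathcal P_j)$ has mean zero and second moment at most $V$. Applying Cauchy–Schwarz on the complement of $E$ gives

$$\left|\mathbb E\big[(U_j-\mu(\mathcal P_j))\mathbf 1_E\big]\right|\le\sqrt{V\delta}.$$

Subtracting yields $\mathbb E[(\mu(\mathcal P_1)-\mu(\mathcal P_0))\mathbf 1_E]\le2\sqrt{V\delta}$. Taking extrema over the possible values of the two problems,

$$\min\mu(\mathcal P_1)-\max\mu(\mathcal P_0)\le4\sqrt{V\delta}\le\alpha/16. \tag{21}$$

Some value of $\mathcal P_0$ thus has mean output at least $\alpha/16\ge c\gamma$, although its EIG is zero. □

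Inequality (21) uses only the variance limit. It therefore also gives a worst-case bias of order at least $\gamma$ for stochastic lower bounds, and for estimators with no one-sided guarantee. We next remove the variance limit by considering tests.

**Corollary 6** (Recognising an uninformative design)**.** *Fix $0<\eta<\log2$. Let $R\ge2$ and $R^{-1/2}\le\epsilon\le\log2-\eta$. Let $L^*$ be the smallest $L$ for which some $L$-procedure distinguishes $I=0$ from $I\ge\epsilon$ on $\mathcal M_R$, with error probability at most $1/3$ in each case. Then*

$$c_\eta\frac{R}{\epsilon\log R}\le L^*\le C'\frac{R}{\epsilon\log R}, \tag{22}$$

*where $c_\eta>0$ depends only on $\eta$, and $C'$ is absolute.*

*Proof.* For the upper bound, use Theorem 5(a) with $L=\lceil AR/(\epsilon\log R)\rceil$ and $V=L^{-3/4}$. Since $\log R\le3R^{1/6}$ and $R\ge\epsilon^{-2}$, we have

$$L\ge(A/3)\max\{R^{5/6},\epsilon^{-8/3}\}.$$

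For a large absolute $A$, the gap is at most $\epsilon/3$ and the standard deviation is at most $\epsilon/6$. By Chebyshev's Inequality, thresholding at $2\epsilon/3$ has error probability at most $1/4$.

For the lower bound, suppose $1\le L\le c_\eta R/(\epsilon\log R)$ with $c_\eta\le1/2$, so that $L\le R^{3/2}$. Choose $M\ge8$ with $h(4/M)\le\eta$. Apply Theorem 4 with

$$D=\min\{L,\lceil\log(180L)\rceil\},\qquad \alpha=\frac{\epsilon}{\log2-\eta},\qquad \zeta=\frac1{10}.$$

Here $D=\mathcal O(\log R)$, so both problems lie in $\mathcal M_R$ when $c_\eta$ is small enough. Their EIGs are $0$ and at least $\epsilon$, and $\delta\le1/5$. A successful test would require $\delta\ge1/3$. □

It is essential to the lower bound that the marginal $p(y)$ is unknown, even up to a constant factor. If that much is known, a standard quadratic statistic (compare Gretton et al., 2012) does far better.

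**Proposition 7** (Testing with an approximate marginal)**.** *Suppose the procedure knows $\kappa$ and can evaluate a function $\tilde p$ with $p(y)\le\tilde p(y)\le\kappa p(y)$. For $0<\epsilon\le\log 2$, it can distinguish $I=0$ from $I\ge\epsilon$ on $\mathcal M_R$, with error probability at most $1/3$, using $\mathcal O(\kappa\sqrt R/\epsilon)$ nuisance values.*

*Proof.* Write $\|f\|^2=\int f^2/\tilde p$, and put

$$g=p(\cdot|1)-p(\cdot|2),\qquad \hat g=\hat p_n(\cdot|1)-\hat p_n(\cdot|2).$$

Using $n$ fresh nuisance draws per model, simulate $y_{mi}\sim p(y|m)$, and set

$$T=\frac1n\sum_{i=1}^n\left(\frac{\hat g(y_{1i})}{\tilde p(y_{1i})}-\frac{\hat g(y_{2i})}{\tilde p(y_{2i})}\right).$$

Then $\mathbb E[T]=\|g\|^2$. Given $\hat g$, the variance of $T$ is at most $2\|\hat g\|^2/n$. Since $\tilde p(y)\ge p(y|m)/2$, we have $\mathbb E\|\hat g\|^2\le\|g\|^2+4R/n$. The conditional mean $\int g\hat g/\tilde p$ has variance at most $2\|g\|^2/n$, by Jensen's Inequality. Hence

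$$\mathrm{Var}[T]\le\frac{4\|g\|^2}{n}+\frac{8R}{n^2}.$$

If $I=0$, then $g=0$. In general, bounding the KL-divergence by the $\chi^2$-divergence gives $I\le\kappa\|g\|^2/4$. By Chebyshev's Inequality, thresholding $T$ at $2\epsilon/\kappa$ succeeds once $n\ge16\kappa\sqrt R/\epsilon$. □

## 1.7 Comparing with other approaches

Nested estimators of the EIG with nuisance parameters have been studied by Feng and Marzouk (2019) and Bartuska et al. (2021). Stochastic upper bounds in models with auxiliary variables also predate this essay. They follow from the sandwich bounds of Sobolev and Vetrov (2019) and Saad et al. (2022). The $r/n$ bound in Theorem 1 is the analogue of the bound for Prior Contrastive Estimation in Foster et al. (2020), which is Proposition 3 of the Essays. Nowozin (2018) used jackknife combinations to reduce the bias of nested estimators, at the price of the bound property. Our additions are the moment representation (4), the extrapolation that keeps the bound, and its optimality.

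Logarithmic savings over plug-in estimators are well known for discrete distributions. Paninski (2003) connected bias with polynomial approximation. Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016) established the $k/\log k$ sample size for entropy and related functionals on $k$ symbols. We borrow from this work the use of moment matching for lower bounds.

The difference lies in the exact null. Suppose $y$ is a deterministic function of $(m,\psi)$, so that $r$ is the average support size of the two evidences. Testing $I=0$ is then closeness testing, and $\mathcal O(R^{2/3})$ draws suffice for fixed $\epsilon$ (Batu et al., 2013; Chan et al., 2014). Corollary 6 shows that this polynomial advantage of testing over estimation disappears for general semi-implicit likelihoods. To our knowledge, this was not previously known.

Our lower bounds are worst-case statements. The hard problems depend on the query budget $N$ and have no smoothness that a procedure could exploit. They do not rule out faster methods for structured likelihoods.

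## 1.8 Moment matching with an exactly balanced null

This section proves (16), using only the definitions in (14) and (15).

The idea is that any unbalanced type can be balanced by giving the model with the smaller mean a rare, large likelihood value. Polynomial extrapolation hides this change from $D$ draws, but it introduces new unbalanced types. We arrange for those on the null side to have at most half the mass of the original type, and then repeat the operation on them.

Interpolation at square numbers is borrowed from the dual polynomial for OR of Špalek (2008). The repeated step was suggested by the ODD-MAX-BIT argument of Beigel (1994).

**Lemma 8** (Extrapolation weights)**.** *Let $M\ge8$ and $D\ge1$ be integers. Define*

$$S=\{1,M\}\cup\{M^2k^2:1\le k\le D\},\qquad \lambda_x=\prod_{x'\in S\setminus\{x\}}\frac{x'}{x'-x}\quad(x\in S).$$

*Every polynomial $f$ of degree at most $D$ satisfies $f(0)=\sum_{x\in S}\lambda_xf(x)$. Moreover, $\lambda_1>0$, $\lambda_M<0$, and*

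$$\sum_{x>M}|\lambda_x|(1+x)\le\frac4M,\qquad \sum_{x\ge M}|\lambda_x|\le\frac2M. \tag{23}$$

*Proof.* The first claim is Lagrange's interpolation formula, and the signs follow from the definition.

For $1\le k\le D$, we have

$$\prod_{\substack{1\le j\le D\\ j\ne k}}\frac{j^2}{|j^2-k^2|}=\frac{2(D!)^2}{(D-k)!\,(D+k)!}\le2.$$

For $x=M^2k^2$, this gives

$$|\lambda_x|(1+x)\le\frac{2M(1+x)}{(x-1)(x-M)}\le2\cdot\frac{65}{63}\cdot\frac87\cdot\frac1{Mk^2}.$$

Summing over $k$ proves the first inequality in (23). It also gives $\sum_{x>M}|\lambda_x|\le4/(65M)$. Finally,

$$|\lambda_M|=\frac1{M-1}\prod_{k=1}^D\left(1-\frac1{Mk^2}\right)^{-1}\le\frac1{M-1}\left(1-\frac{\pi^2}{6M}\right)^{-1}\le\frac3{2M}.$$

The second inequality follows. □

**Proposition 9** (Matching mixtures)**.** *For all integers $M\ge8$, $D\ge1$ and $d\ge1$, there are mixtures $Y_0$ and $Y_1$ satisfying (16), with every type in $Y_0$ balanced.*

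*Proof.* Put $G=M^2D^2$, and write $|X|=z_1(X)+z_2(X)$ for the mass of a mixture.

Let $\nu$ be an unbalanced type with means $z_1>z_2$. For $0\le x\le G$, define

$$\nu^{(x)}=\left(\nu_1,\ \Big(1-\frac xG\Big)\nu_2+\frac xG\,\delta_v\right),\qquad v=z_2+G(z_1-z_2), \tag{24}$$

where $\delta_v$ is the point mass at $v$. If $z_2>z_1$, we exchange the roles of the two models.

The second component of (24) has mean $z_2+x(z_1-z_2)$, which is at least $z_1$ when $x\ge1$. Its atoms are at most $Gz_1$. So $\nu^{(x)}$ satisfies (14), and is a type, for every $x\in S$. It is balanced exactly when $x=1$. For $x\in S$, we also have

$$|\nu^{(x)}|\le(1+x)|\nu|,\qquad \omega(\nu^{(x)})\le|\nu|. \tag{25}$$

The mass that $[\nu^{(x)}]$ gives to any array is a polynomial in $x$ of degree at most $D$. Since $\nu^{(0)}=\nu$, Lemma 8 gives

$$[\nu]=\sum_{x\in S}\lambda_x[\nu^{(x)}].$$

We split the terms of this sum into three groups:

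$$\mathsf B\nu=\lambda_1\nu^{(1)},\qquad \mathsf A\nu=\sum_{x:\,\lambda_x<0}|\lambda_x|\,\nu^{(x)},\qquad \mathsf T\nu=\sum_{x>M:\,\lambda_x>0}\lambda_x\,\nu^{(x)}.$$

Extend these maps linearly to mixtures $X$ of unbalanced types, allowing the empty mixture. All types in $\mathsf BX$ are balanced, and all types in $\mathsf TX$ are unbalanced. By (23) and (25),

$$[X]+[\mathsf AX]=[\mathsf BX]+[\mathsf TX],\qquad |\mathsf TX|\le\frac{|X|}2,\qquad \omega(\mathsf AX)\le\frac{2|X|}M. \tag{26}$$

Start from the perfectly informative mixture $X_0=(\delta_1,\delta_0)+(\delta_0,\delta_1)$. Set $X_{j+1}=\mathsf TX_j$, so that $|X_j|\le2^{1-j}$. Define

$$Z_1=X_0+\sum_{j=0}^{d-1}\mathsf AX_j,\qquad Z_0=\sum_{j=0}^{d-1}\mathsf BX_j.$$

Every type in $Z_0$ is balanced. The identity in (26) telescopes to

$$[Z_1]=[Z_0]+[X_d]. \tag{27}$$

Since $\omega(X_0)=0$, we also have

$$\omega(Z_1)\le\frac2M\sum_{j\ge0}2^{1-j}=\frac8M.$$

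The whole construction is symmetric in the two models. Each of $Z_0$, $Z_1$ and $X_d$ therefore has $z_1=z_2$, and we denote this common value by $z(\cdot)$. We have $z(Z_1)\ge1$ and $z(X_d)\le2^{-d}$. By (27), $z(Z_0)=z(Z_1)-z(X_d)>0$.

Put $Y_0=Z_0/z(Z_0)$ and $Y_1=Z_1/z(Z_1)$. These have rational coefficients and satisfy the first two conditions in (16). By (27), the probability measure $[Y_1]_m$ is a convex combination of $[Y_0]_m$ and another probability measure. The latter has weight $z(X_d)/z(Z_1)\le2^{-d}$, which gives the last condition. □

## References

Arved Bartuska, Luis Espath, and Raúl Tempone. Small-noise approximation for Bayesian optimal experimental design with nuisance uncertainty. *arXiv preprint arXiv:2112.06794*, 2021.

Tuğkan Batu, Lance Fortnow, Ronitt Rubinfeld, Warren D Smith, and Patrick White. Testing closeness of discrete distributions. *Journal of the ACM*, 60(1), 2013.

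Richard Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

Siu-On Chan, Ilias Diakonikolas, Gregory Valiant, and Paul Valiant. Optimal algorithms for testing closeness of discrete distributions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2014.

The Essays. A collection of five essays, including *Bayesian experimental design for model selection: variational and classification approaches* (Section 1) and *Statistical estimation of mutual information* (Section 4).

Chi Feng and Youssef M Marzouk. A layered multiple importance sampling scheme for focused optimal Bayesian experimental design. *arXiv preprint arXiv:1903.11187*, 2019.

Adam Foster, Martin Jankowiak, Elias Bingham, Paul Horsfall, Yee Whye Teh, Thomas Rainforth, and Noah Goodman. Variational Bayesian optimal experimental design. In *Advances in Neural Information Processing Systems*, 2019.

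Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *International Conference on Artificial Intelligence and Statistics*, 2020.

Arthur Gretton, Karsten M Borgwardt, Malte J Rasch, Bernhard Schölkopf, and Alexander Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

Jiantao Jiao, Kartik Venkat, Yanjun Han, and Tsachy Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5):2835–2885, 2015.

Sebastian Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. In *International Conference on Learning Representations*, 2018.

Liam Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.

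Feras A Saad, Marco Cusumano-Towner, and Vikash K Mansinghka. Estimators of entropy and information via inference in probabilistic models. In *International Conference on Artificial Intelligence and Statistics*, 2022.

Artem Sobolev and Dmitry Vetrov. Importance weighted hierarchical variational inference. In *Advances in Neural Information Processing Systems*, 2019.

Robert Špalek. A dual polynomial for OR. *arXiv preprint arXiv:0803.4516*, 2008.

Gregory Valiant and Paul Valiant. Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. In *ACM Symposium on Theory of Computing*, 2011.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.
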